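# Exploration is No Harder than Prediction under Generic Cryptography: A Black-Box Barrier and Its Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can reinforcement learning (RL) be intractable in an environment where supervised learning is efficient? Golowich, Moitra and Rohatgi separated the two problems in block MDPs using noisy parities. They argued informally that pseudorandom functions, public-key encryption and fully homomorphic encryption are poorly suited to this task. We prove a barrier for all three primitives. Relative to an oracle for which they exist, *every* block MDP with polynomial-time regression admits polynomial-time RL, both reward-directed and reward-free.

The barrier assumes that regression is efficient at every accuracy, and we show that this is necessary. For any prescribed inverse-polynomial accuracy, a random oracle alone yields block MDPs where regression takes polynomial time but near-optimal exploration takes exponential time.

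## 1 Introduction

RL algorithms are routinely built out of regression subroutines. Whether an efficient subroutine guarantees an efficient agent is a complexity-theoretic question, and the negative evidence so far comes from cryptography. This paper studies which kinds of cryptography can supply such evidence.

### 1.1 Background: regression and exploration

In a *block MDP*, the agent sees random emissions of a small latent MDP, and each emission determines its latent state through an unknown decoder. *Realizable regression* is the problem of predicting, from an emission, a label whose law depends only on the latent state.

Golowich, Moitra and Rohatgi [GMR24] proved two lower bounds in this setting. Their Theorem 1.7 uses pseudorandom permutations to show that RL has no efficient reduction to a regression oracle. Regression is itself intractable in that example. Their Theorem 1.4 gives a family in which exploration costs more than regression. It needs a special assumption about Learning Parities with Noise (LPN), and both costs are superpolynomial.

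They identify polynomial-time regression together with cryptographically hard RL as the natural goal [GMR24, §5.5]. They also explain why direct attempts with general-purpose primitives fail [GMR24, §5.2]. That discussion leaves room for less direct constructions.

**Question 1.1.** *Can black-box use of pseudorandom functions, public-key encryption or fully homomorphic encryption (FHE) make RL intractable while regression remains efficient?*

### 1.2 Main result: a black-box barrier

If efficiency means time polynomial in the instance size and the inverse error, the answer is no.

**Theorem 1.2** (Informal version of Theorem 6.1). *There is an oracle relative to which pseudorandom functions and public-key FHE exist, and the following holds. If realizable regression in a block MDP of size $n$ takes time $(n/\epsilon)^c$ for every error $\epsilon$, then in time $(n/\epsilon)^{O(c^2)}$ one can find an $\epsilon$-optimal policy, as well as policies that reach each latent state with probability within $\epsilon$ of the maximum.*

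The emissions may depend on the oracle arbitrarily and need not be efficiently samplable. The theorem also covers the distribution-free question [GMR24, Question 1.3], since a distribution-free regression algorithm solves every realizable instance.

### 1.3 A separation at fixed accuracy

The separation of [GMR24] fixes an inverse-polynomial accuracy first and chooses the MDPs afterwards. With this order of quantifiers, the answer to Question 1.1 changes.

**Theorem 1.3** (Informal version of Theorem 7.1). *For every constant $C$, a random oracle yields horizon-two block MDPs of size $n$ in which regression to error $n^{-C}$ takes polynomial time. Finding policies that reach each state with probability within $1/4$ of the maximum requires $2^{n^{\Omega(1)}}$ episodes or oracle queries.*

The hard task here is the "strong" reward-free problem of the warm-up in [GMR24, §2.1]. That separation can therefore be made exponential, with a hash function in place of LPN. By Theorem 1.2, no such construction can have efficient regression at all accuracies.

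### 1.4 Discussion: what does a separation need?

Pseudorandom permutations suffice to rule out reductions from RL to regression. Theorem 1.2 shows that a superpolynomial separation is a stronger conclusion, for which even black-box FHE does not suffice.

The barrier does not apply to concrete assumptions such as LPN, to obfuscation, or to constructions that use the code of a primitive. We do not know whether Theorem 1.3 extends to reward-directed RL, or to covers that may lose a polynomial factor. The overhead in Theorem 1.2 is at least quadratic (Remark 7.4), and we have not optimized it.

### Outline of the paper

Sections 2–4 contain an overview, related work and definitions. Section 5 proves the main technical lemma. Section 6 deduces the barrier, and Section 7 constructs the separation.

## 2 Technical overview

### 2.1 Proof techniques I: the barrier

Following [IR89], we give all algorithms a PSPACE oracle, so that cryptographic queries are the scarce resource. An agent still cannot search over all decoders, because evaluating them takes exponentially many queries.

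We show that the agent can instead annotate each emission with polynomially many oracle answers. Afterwards, every sufficiently large function of the latent state correlates with some *oracle-free* test from a family of singly exponential size. The annotations come from running the regression algorithm on coin-flip labels.

The reason is a counting argument. A pool of $N$ emissions holds an amount of information about the oracle that is linear in $N$. Queries that are neither common to many runs nor attributable to one emission are spread over far more locations than this. They can therefore be answered at random.

Next, the agent searches over pairs of tests on consecutive emissions. It finds a few tests on the earlier emission that serve as informative labels for the later one. Regression on these labels clusters the latent states well enough to explore. The labels carry a weak signal, which is why regression is needed at high accuracy.

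### 2.2 Proof techniques II: the separation

Each emission contains an encrypted state and a weak hint about the key. Labels reveal the key, but ordinarily so does the correlation between consecutive hints. We add very rare states whose hints cancel that correlation exactly.

Regression must also succeed when the rare states have large weight, so they need hints of their own. We give them the columns of a key-dependent orthogonal matrix $R$. Trajectories reveal only $RR^\top=I$. A regression instance reveals $Ry$ for a *nonnegative* vector $y$, and we design $R$ so that every such vector can be list-decoded to the key.

## 3 Related work

**Oracles for RL.** The closest works are [GMR24] and Rohatgi and Foster [RF25]. The latter shows that regression on pairs of emissions is a minimal oracle for reward-free episodic RL, and that ordinary regression suffices given resets. To our knowledge, neither a barrier to separations nor a separation from unstructured cryptography was known. Section 6 builds on backward kinematics [MHKL20], clustering around sampled emissions [RF25], policy search by dynamic programming [BKSN03], barycentric spanners [AK08] and known-state arguments [KS02]. Labeling one view by a weak predictor on another is the idea of co-training [BM98].

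**Black-box barriers.** Learning likely queries is due to [IR89, BM09]. Our emissions are oracle-dependent advice in the sense of [Unr07]. We handle advice by a high-moment bound, as in [IK10, CGLQ20]. The additional difficulty here is that the agent never sees the labeled distribution on which the learner succeeds. Allowing unsamplable distributions is a real strengthening, since they can make learning harder relative to a random oracle [BKLST25].

**Moments and codes.** Two views are known not to identify a latent variable model [AHK12]. Section 7 combines this ambiguity with Parvaresh–Vardy codes [PV05, GUV09].

## 4 Preliminaries

### 4.1 Block MDPs and computational problems

A block MDP has horizon $H$, $A$ actions, and $S$ latent states partitioned into $H$ layers. Its latent transitions are $P(s'\mid s,a)$. Its rewards lie in $\{0,1\}$, with law determined by the latent state and action. Each state has an emission distribution on $\{0,1\}^\ell$, and these have disjoint supports. The agent sees only emissions and rewards. A size parameter $n\ge HAS\ell$ is known.

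**Definition 4.1** (Realizable regression). Let $\beta$ be a distribution on one layer, and let $f$ map that layer to $[0,1]$. A sample is $(x,y)$, where $s\sim\beta$, $x$ is an emission of $s$, and independently $y\sim\mathrm{Ber}(f(s))$. An algorithm is *$\epsilon$-accurate* if, for all such $\beta$ and $f$, with probability $2/3$ it outputs a circuit $R$ with $\mathbb E(R(x)-f(s))^2\le\epsilon$. It has *exponent $c$* if it achieves this in time $(n/\epsilon)^c$ for every given $\epsilon\in(0,1/2)$.

Repetition and validation amplify the success probability at polynomial cost.

**Definition 4.2** (Cover). Let $d^\pi(s)$ be the probability that policy $\pi$ visits $s$. A set $\Psi$ of policies is an *$\epsilon$-cover* if $\max_{\pi\in\Psi}d^\pi(s)\ge\max_\pi d^\pi(s)-\epsilon$ for all $s$.

Such a set is a $(1/|\Psi|,\epsilon)$-policy cover in the terminology of [GMR24].

### 4.2 The oracle

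The oracle $\mathcal O$ contains a random function $\mathsf{Hash}:\{0,1\}^*\to\{0,1\}$. For each security parameter $\lambda$ it also has independent random functions $G$ and $\mathrm{Tag}$, with $\lambda$-bit values, and $\mathrm{Pad}$, with one-bit values. Keys and encryption randomness have $\lambda$ bits. A ciphertext $(v,e)$ under $pk$ has plaintext $e\oplus\mathrm{Pad}(pk,v)$. These three functions are accessible only through the following queries.

- $\mathsf{Gen}(sk)$ returns $G(sk)$.
- $\mathsf{Enc}(pk,b,r)$ returns $(v,b\oplus\mathrm{Pad}(pk,v))$, where $v$ is $\mathrm{Tag}$ of the query.
- $\mathsf{Nand}(pk,ct,ct')$ does the same, with $b$ the NAND of the two plaintexts.
- $\mathsf{Dec}(sk,ct)$ returns the plaintext of $ct$ under $G(sk)$.

This is a perfectly correct, compact public-key FHE scheme. An adversary learns nothing about a challenge bit unless it finds a preimage of $pk$, guesses the encryption randomness, or sees a fresh tag repeat an earlier one. With $Q$ queries, this has probability $O(Q^22^{-\lambda})$. The same bound for the XOR of two independent challenges controls the mean squared advantage over $\mathcal O$. By Markov's inequality and Borel–Cantelli, the scheme is secure for almost every $\mathcal O$. The same argument applies to the pseudorandom function $\mathsf{Hash}(k,\cdot)$.

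In Sections 5 and 6, algorithms and circuits may query both $\mathcal O$ and a PSPACE-complete language. A function is *oracle-free* if it is computable in polynomial space without $\mathcal O$.

## 5 Removing the oracle from a test

A *$t$-tester* is a randomized algorithm that receives $t$ strings from $\{0,1\}^t$, runs in time $t^3$, and makes at most $t$ queries to $\mathcal O$, each of length at most $t$. We assume that it first permutes its inputs randomly, and that $t$ is sufficiently large. Write $\mathrm{acc}(D)$ for its acceptance probability on independent samples from $D$.

**Lemma 5.1.** *Fix a $t$-tester. There is an oracle-free family $\mathcal G$ of $[0,1]$-valued functions, indexed by $\mathrm{poly}(t)$-bit strings, such that the following holds outside a set of oracles of measure $2^{-t}$.*

*For every distribution $D_0$, one can use samples from $D_0$ and time $\mathrm{poly}(t)$ to build a map $F$, computable with $\mathcal O$ in time $\mathrm{poly}(t)$. With probability $1-O(1/t)$, for every $D_1$ with $\mathrm{acc}(D_1)\ge\mathrm{acc}(D_0)+1/4$, some $g\in\mathcal G$ satisfies*
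$$\mathbb E_{D_1}\,g(F(z))-\mathbb E_{D_0}\,g(F(z))\ge t^{-13}.$$

No samples from $D_1$ are used. We first treat testers that query only $\mathsf{Hash}$. A *cell* is an argument of one of the random functions underlying $\mathcal O$.

### 5.1 Hash queries

Set $L=t^{10}$, $N=t^{12}$, $N'=t^{14}$ and $K=1000t^{15}$. A *run on a pool* of strings executes the tester on $t$ random distinct positions of the pool.

**The map $F$.** Draw a list $W$ of $L$ tuples, each consisting of $t-1$ samples from $D_0$ and coins for the tester. Let $I(z)$ be the oracle transcript of the $L$ runs obtained by completing these tuples with $z$. Draw a pool $Z'\sim D_0^{N'}$. Let $I_0$ consist of $I(z')$ for all $z'\in Z'$, together with the transcripts of $t^{20}$ independent runs on $Z'$. Define
$$F(z)=(z,I_0,I(z)).$$

**The simulation.** For a pool $Z=(z_1,\dots,z_N)$, let $\rho$ be the union of the transcripts in the $F(z_i)$. A *simulated run* on $Z$ answers from $\rho$ where possible and samples other cells lazily. Let $B$ be the set of cells outside $\rho$ that it reads with probability above $\tau=1/(1000Kt)$. Then $|B|=O(t^{17})$.

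A *stopped* run, real or simulated, halts just before reading a cell of $B$. Let $\Gamma(F(z_1),\dots,F(z_N))$ be the probability that the stopped simulated run accepts or is stopped. This function is oracle-free. We set it to zero on malformed arguments.

**Claim 5.2.** *Fix a rule assigning to $(Z,\rho)$ an event about a stopped run. Outside a set of oracles of measure $2^{-t-1}$, with probability $1-1/t$ over the coins used to define $F$, the following holds for all values of the samples in $W,Z',Z$. The event's probabilities under a real and a simulated run differ by at most $1/100$.*

*Proof.* Fix the samples and coins, let $\mathcal O$ be random, and condition on $\rho$. The other cells remain independent and uniform. Let $X=X(\mathcal O)$ be the real probability, and let $p$ be the simulated one.

Perform $K$ independent stopped runs with the same oracle. Given the earlier transcripts, the next run can be coupled with a simulated run until the latter reads a cell outside $\rho$ that an earlier run read. There are at most $Kt$ such cells, and none lies in $B$. The coupling therefore fails with probability at most $Kt\tau\le1/200$.

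Hence $\mathbb EX^K\le(p+1/200)^K$. Markov's inequality gives
$$\Pr[X\ge p+1/100]\le(201/202)^K\le2^{-7t^{15}}.$$
The complementary event gives the lower tail. The samples occupy at most $3t^{15}$ bits. Take a union bound over them, and then apply Markov's inequality over $\mathcal O$. ∎

**Claim 5.3.** *For every $\mathcal O$, a real run on $Z\sim D_0^N$ is stopped with probability $O(1/t)$, on average over $F$.*

*Proof.* Let $p_u(Z)$ be the probability that a full real run on $Z$ reads cell $u$, while $u$ is absent from $I(z)$ for each of that run's inputs $z$. Let $a_u(z)$ be the probability that the tester reads $u$ when given $z$ and $t-1$ fresh samples.

For fixed $W$, the variable $p_u(Z)$ is an average over $t$-subsets of the pool. Expand its variance over pairs of subsets.

- Disjoint pairs contribute zero.
- At most a $t^2/N$ fraction of pairs share exactly one sample. Each has covariance at most $\mathbb E_z\big[a_u(z)^2\mathbf 1\{u\notin I(z)\}\big]$.
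- At most a $t^4/N^2$ fraction share more. For each, the covariances sum over $u$ to $O(t)$.

Over $W$, we have $\Pr[u\notin I(z)]=(1-a_u(z))^L$. Since $a(1-a)^L\le1/L$ and $\sum_ua_u(z)=O(t)$,
$$\mathbb E_W\sum_u\operatorname{Var}p_u(Z)=O\Big(\frac{t^3}{NL}+\frac{t^5}{N^2}\Big)=O(t^{-19}).$$

The same bound holds for $Z'$. Given $W$, the variables $p_u(Z)$ and $p_u(Z')$ are independent with equal means. Moreover, the $t^{20}$ runs on $Z'$ ensure that
$$\mathbb E\sum_{u\notin I_0}p_u(Z')^2\le\mathbb E\sum_up_u(Z')^2\big(1-p_u(Z')\big)^{t^{20}}=O(t^{-19}).$$
Using $p^2\le2(p-p')^2+2p'^2$, we obtain $\mathbb E\sum_{u\notin I_0}p_u(Z)^2=O(t^{-19})$.

The stopping probability is at most $\sum_{u\in B}p_u(Z)$. By Cauchy–Schwarz, its expectation is $O(\sqrt{t^{17}t^{-19}})=O(1/t)$. ∎

*Proof of Lemma 5.1 for hash queries.* With probability $1-O(1/t)$, Claim 5.2 holds for the event defining $\Gamma$, and the stopping probability under $D_0^N$ is at most $1/100$. Then, for every $D_1$,
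$$\mathbb E_{D_1^N}\Gamma\ge\mathrm{acc}(D_1)-0.01,\qquad\mathbb E_{D_0^N}\Gamma\le\mathrm{acc}(D_0)+0.02.\tag{1}$$
Replace the $N$ samples one at a time. Some replacement increases the expectation by at least $1/(5N)\ge t^{-13}$, and this remains true for some fixing of the other arguments. Take $\mathcal G$ to be all restrictions of $\Gamma$ to a single argument. ∎

### 5.2 Encryption queries

A $\mathsf{Nand}$ query depends on cells that it does not disclose, so the argument needs some additions.

Assume that $\mathsf{Gen}(sk)$ precedes each decryption with $sk$. Every query other than $\mathsf{Nand}$ then *reads*, meaning reveals, the one or two cells it uses. A $\mathsf{Nand}$ query reads its $\mathrm{Tag}$ cell and *mentions* three $\mathrm{Pad}$ cells, on which it imposes one equation. A cell is *hidden* in a transcript if it is mentioned but not read. Given a transcript, cells that are neither read nor mentioned are uniform and independent of all other cells.

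A transcript *unlocks* $pk$ if it contains an answer $\mathsf{Gen}(sk)=pk$. To *close* a transcript, use $\mathsf{Dec}$ to read all mentioned cells under unlocked keys. Do so in chronological order, reading each gate's inputs before its output. At the price of a constant factor in $t$, assume that the tester closes its own transcript after every query.

*Proof of Lemma 5.1 in general.* We make three changes.

1. The value $F(z)$ also includes the closure of $I_0\cup I(z)$.
2. It includes the answers to all queries with $2^\lambda<t^{30}$. There are polynomially many. Runs use this table and never stop on such queries, so below we assume $2^\lambda\ge t^{30}$.
3. All runs in the definition of $B$, and all stopped runs, halt before reading a cell hidden in $\rho$. The simulation answers a new $\mathsf{Nand}$ query with a uniform ciphertext. If it later reads that gate's output cell, it computes the value from the gate's equation, whose input cells have already been read.

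*Claim 5.2 still holds.* Call it a *collision* if a freshly sampled tag or public key equals one already present in $\rho$, an earlier run, or the current run. There are $O(t^{25})$ such values, so a simulated run collides with probability $O(t^{-4})$.

Without collisions, each new gate's answer is masked by an untouched output cell. The answer is therefore uniform, and its equation merely determines that output cell from the input cells. Consequently the coupling holds until there is a collision, or the run reads a cell untouched by $\rho$ that an earlier run read or mentioned. It fails with probability at most $4Kt\tau+O(t^{-4})\le1/200$. The rest of the proof is unchanged.

*Stops remain rare.* The bound in Claim 5.3 for stops at $B$ is unchanged. A simulated run can reach a hidden cell whose key is not unlocked in $\rho$ only through a collision. For the upper bound in (1), we therefore apply Claim 5.2 a second time, to the event "accepts, stops at $B$, or stops at a hidden cell whose key is unlocked in $\rho$."

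It remains to bound the probability that a real run on $Z\sim D_0^N$ reads such a cell $u=(pk,v)$. By change 1, $I_0$ neither mentions $u$ nor unlocks $pk$. Moreover, there are $i\ne j$ such that $I(z_i)$ unlocks $pk$ and $I(z_j)$ mentions $u$.

Fix $W$. For any property chosen independently of a sample $z$ and of $Z'$, symmetry shows that $z$ has the property while no member of $Z'$ does with probability at most $1/N'$. There are three cases.

- If $z_j$ is not an input of the run, sum this bound over $j$ and over the $\mathrm{Pad}$ cells the run reads. This gives $tN/N'$.
- If $z_i$ is not an input, sum over $i$ and over the keys of those cells. This again gives $tN/N'$.
- If both are inputs, sum over the pair and over the at most $Lt$ keys mentioned in $I(z_j)$. This gives $t^3L/N'$.

Each bound equals $1/t$. So (1) holds up to an additive $O(t^{-4})$, and the hybrid argument finishes the proof. ∎

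## 6 From regression to reinforcement learning

We now state the barrier formally. Its proof follows three lemmas.

**Theorem 6.1.** *With probability one over $\mathcal O$, for every algorithm $\mathsf{Reg}$ and integer $c\ge1$ there is an episodic RL algorithm with the following guarantee. Let $n$ be sufficiently large, and let $M$ be any block MDP of size at most $n$ for which $\mathsf{Reg}$ has exponent $c$. Given $\epsilon\in(0,1/2)$, the algorithm runs in time $(n/\epsilon)^{O(c^2)}$. With probability $2/3$, it outputs an $\epsilon$-optimal policy and an $\epsilon$-cover of size $O(HS^2)$.*

Fix $\mathsf{Reg}$ and $M$. Each procedure below may fail with a prescribed probability $\delta$.

### 6.1 Weak tests

**Lemma 6.2.** *Let $\mu$ be a distribution on one layer, and let $\gamma\in(0,1)$. Using unlabeled emissions $x$ of $s\sim\mu$, one can build a feature map and a family $\mathcal U$ of $[-1,1]$-valued oracle-free functions of the features, with the following property. For every $[-1,1]$-valued $v$ with $\mathbb E_\mu v^2\ge\gamma$, some $u\in\mathcal U$ has*
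$$|\mathbb E\,u(x)v(s)|\ge\eta.$$
*The running time, $1/\eta$ and $\log|\mathcal U|$ are all $(n/\gamma\delta)^{O(c)}$.*

*Proof.* We may assume that $1/\gamma$ is an integer. Under $D_0$, attach a uniform label to $x$. Under $D_1$, attach a label drawn from $\mathrm{Ber}((1+v(s))/2)$.

The tester runs $\mathsf{Reg}$, with a clock, at error $\gamma/8$ and obtains $R$. It then uses $O(\gamma^{-2})$ fresh samples to estimate
$$\mathbb E\big[(y-\tfrac12)^2-(y-R(x))^2\big],$$
and accepts if the estimate exceeds $\gamma/16$. This quantity is nonpositive under $D_0$. It is at least $\gamma/8$ under $D_1$ whenever $\mathsf{Reg}$ succeeds. Thus we can ensure $\mathrm{acc}(D_0)\le0.1$ and $\mathrm{acc}(D_1)\ge0.6$.

Apply Lemma 5.1 with $t=(n/\gamma\delta)^{O(c)}$, and set $u(x)=g(F(x,1))-g(F(x,0))$. The advantage of $g$ is exactly $\frac12\mathbb E\,u(x)v(s)$.

For each $t$ there are at most $t^2$ testers of this form, and $t\ge n$. By Borel–Cantelli, almost every oracle satisfies Lemma 5.1 for all of them once $n$ is large. There are only countably many pairs $(\mathsf{Reg},c)$. ∎

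### 6.2 Clustering the next layer

Suppose we can sample $(x,a,x')$, where $x$ is emitted by $s\sim\mu$, the action $a$ is uniform, and $x'$ is emitted by the next state $s'$. Let $\nu$ be the law of $s'$, and fix $\theta\in(0,1/2)$.

Call $\sigma$ *common* if $\nu(\sigma)\ge\theta$, and define $k_\sigma(s,a)=P(\sigma\mid s,a)/\nu(\sigma)$. Common states $\sigma,\sigma'$ are *close* if $|k_\sigma(s,a)-k_{\sigma'}(s,a)|\le\theta$ for all $a$ and all $s$ with $\mu(s)\ge\theta$. Otherwise they are *far*. For a function $r$ of the emission, write $\bar r(\sigma)$ for its mean at $\sigma$.

**Lemma 6.3.** *In time $(n/\theta\delta)^{O(c^2)}$ one can find at most $S$ Boolean functions of $x'$ with the following property. For every common $\sigma^*$, one of them, $r$, has $\bar r(\sigma^*)\ge1-\theta$, and has $\bar r(\sigma)\le\theta$ for every common $\sigma$ far from $\sigma^*$.*

*Proof.* **Candidate labels.** Apply Lemma 6.2 to $\mu$ with $\gamma=\theta^5$, obtaining $\mathcal U_1$ and $\eta_1$. Let $\mathcal W$ consist of the functions $w(x,a)=u(x)\mathbf 1\{a=a_0\}$ with $u\in\mathcal U_1$. Define
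$$\psi_w(\sigma)=\mathbb E[w(x,a)\mid s'=\sigma]=\tfrac1A\,\mathbb E[u(x)k_\sigma(s,a_0)].$$

If $\sigma,\sigma'$ are far, then for some $a_0$ the function $\theta(k_\sigma-k_{\sigma'})(\cdot,a_0)$ takes values in $[-1,1]$ and has second moment at least $\theta^5$. Hence some $w\in\mathcal W$ satisfies
$$|\psi_w(\sigma)-\psi_w(\sigma')|\ge\eta:=\eta_1/A.\tag{2}$$

**Choosing $S$ labels.** Apply Lemma 6.2 to $\nu$ with $\gamma=\theta\eta^2/(16(S+1)^2)$, obtaining $\mathcal U_2$ and $\eta_2$. Compute the features of polynomially many fresh transitions. By Hoeffding's inequality and a union bound, all empirical means $\widehat C(u,w)$ are within $\eta_2/3$ of
$$C(u,w)=\mathbb E\,u(x')w(x,a)=\mathbb E\,u(x')\psi_w(s'),\qquad u\in\mathcal U_2,\ w\in\mathcal W.$$

Search for $w_1,\dots,w_S\in\mathcal W$ such that every $w\in\mathcal W$ has coefficients $b_i\in[-1,1]$, on a grid of spacing at most $\eta_2/6$, with
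$$\max_u\Big|\widehat C(u,w)-\sum_ib_i\widehat C(u,w_i)\Big|\le(S+1)\eta_2/2.$$
This search takes polynomial space and makes no queries to $\mathcal O$.

A solution exists. Among the vectors $\psi_w$, choose a basis of their span with maximum volume. By Cramer's rule it represents every $\psi_w$ with coefficients in $[-1,1]$, which we round to the grid.

For any solution, the function $v=(\psi_w-\sum_ib_i\psi_{w_i})/(S+1)$ has correlation at most $5\eta_2/6$ with every $u\in\mathcal U_2$. Therefore $\mathbb E_\nu v^2<\gamma$, and $|\psi_w-\sum_ib_i\psi_{w_i}|\le\eta/4$ at common states. Put $\psi=(\psi_{w_i})_{i\le S}$ and $\xi=\eta/(18S)$. By (2), far states satisfy
$$\|\psi(\sigma)-\psi(\sigma')\|_\infty\ge9\xi.$$

**Regression.** Let $m=\lceil\theta^{-1}\ln(S/\delta)\rceil$. A label drawn from $\mathrm{Ber}((1+w_i(x,a))/2)$ is independent of $x'$ given $s'$, so it defines a realizable regression problem. Run $\mathsf{Reg}$ on each of these problems. By Markov's inequality, a suitable inverse-polynomial error yields $\widehat\psi$ with
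$$\Pr\big[\|\widehat\psi(x')-\psi(s')\|_\infty>\xi\big]\le\min(\theta^2,\delta/m).$$

Draw $m$ fresh emissions. With probability $1-2\delta$, each is estimated within $\xi$, and every common state occurs. Among their estimates, keep a maximal set with pairwise distances above $2\xi$. It contains at most one point per state.

For each kept point $z$, output $r(x')=\mathbf 1\{\|\widehat\psi(x')-z\|_\infty\le4\xi\}$. Some $z$ lies within $3\xi$ of $\psi(\sigma^*)$, and hence at least $6\xi$ from $\psi(\sigma)$ for every far $\sigma$. At any common state, the estimate errs by more than $\xi$ with probability at most $\theta$. This gives both guarantees, after rescaling $\delta$. ∎

### 6.3 Exploration

We use two objectives: the total reward divided by $H$, and a Boolean payment $r(x_{h+1})$ for step $h$. For a set $\mathcal K$ of states, the *truncated value* counts the payment for step $j$ only if $s_1,\dots,s_j\in\mathcal K$.

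**Lemma 6.4** (cf. [BKSN03]). *Suppose a given mixture of policies visits each state of $\mathcal K$ with probability at least $\theta$. Without knowing $\mathcal K$, one can use $HA$ regressions at error $\theta^3/(2AH)^2$ to find a policy whose value is at least the best truncated value minus $\theta$.*

*Proof.* Work backwards. At step $j$, for each action $a$, roll in with the mixture, play $a$, and follow the policy already built for later steps. Regress the remaining payment on $x_j$, using Bernoulli rounding. This problem is realizable, with target $Q_j(s,a)$. At step $j$, act greedily with respect to the estimates.

At a state of $\mathcal K$, each estimate has mean absolute error at most $\theta/(2AH)$. The greedy choice therefore loses at most $\theta/H$ against $\max_aQ_j(s,a)$. At any other state, the truncated continuation value is zero and ours is nonnegative. Backward induction proves the claim. ∎

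*Proof of Theorem 6.1.* Set
$$\alpha=\frac{\epsilon}{30HS^2},\qquad J=1+(S+1)HS,\qquad\theta=\frac{\alpha^2}{AJ}.$$
Begin with one arbitrary policy in $\Psi$, and perform $S+1$ rounds. In each round, roll in with the uniform mixture over the current $\Psi$. For every $h<H$, apply Lemma 6.3 at layer $h$, and optimize each resulting payment by Lemma 6.4. Add the new policies to $\Psi$ at the end of the round. After the last round, apply Lemma 6.4 to the true rewards.

We always have $|\Psi|\le J$. Each policy consists of regression outputs, so its size does not grow across rounds. This gives the running time. Choose $\delta=(\epsilon/n)^{O(1)}$ so that all calls succeed with probability $2/3$.

**A stable round.** Call a state *known* if some policy in $\Psi$ visits it with probability at least $\alpha$. Some round creates no new known state. Fix that round and its known set $\mathcal K$. Each policy it produces leaves $\mathcal K$ with probability at most $S\alpha$.

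Let $\tilde d^\pi(\sigma)$ be the probability of reaching $\sigma$ with all earlier states in $\mathcal K$, and let $\tilde d^*(\sigma)=\max_\pi\tilde d^\pi(\sigma)$. We claim that after this round, every $\sigma^*$ satisfies
$$\max_{\pi\in\Psi}d^\pi(\sigma^*)\ge\tilde d^*(\sigma^*)-10S\alpha.\tag{3}$$

This is immediate in the first layer, so let $\sigma^*$ lie in layer $h+1$. Known states of layer $h$ have $\mu(s)\ge\alpha/J\ge\theta$. Known states of layer $h+1$ have $\nu(\sigma)\ge\alpha/(AJ)$, so they are common. If $\sigma^*$ is not common, then (3) holds because
$$\tilde d^*(\sigma^*)\le\max_{s\in\mathcal K,\,a}P(\sigma^*\mid s,a)\le AJ\theta/\alpha=\alpha.$$

Otherwise, take the function $r$ that Lemma 6.3 provides for $\sigma^*$. Let $\mathcal C$ be the set of common states close to $\sigma^*$, and put
$$\Lambda=\sum_{\sigma\in\mathcal C}\bar r(\sigma)\,\nu(\sigma)/\nu(\sigma^*)\ge1/2.$$
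For any $\pi$, the ratio $\tilde d^\pi(\sigma)/\nu(\sigma)$ is the integral of $k_\sigma$ against a subprobability measure on known state-action pairs. This measure does not depend on $\sigma$. Closeness therefore gives
$$\Big|\sum_{\sigma\in\mathcal C}\bar r(\sigma)\tilde d^\pi(\sigma)-\Lambda\tilde d^\pi(\sigma^*)\Big|\le\theta.$$

Let $\hat\pi$ be the policy computed for $r$. Lemma 6.4 bounds its value from below. Splitting its trajectories into those that leave $\mathcal K$, those that end far from $\sigma^*$, and the rest bounds its value from above:
$$\Lambda\tilde d^*(\sigma^*)-2\theta\le\mathbb E^{\hat\pi}r\le S\alpha+2\theta+\Lambda\tilde d^{\hat\pi}(\sigma^*).$$
This proves (3).

**Conclusion.** By (3), each unknown state has $\tilde d^*\le11S\alpha$. Summing over the first unknown state visited shows that *every* policy leaves $\mathcal K$ with probability at most $11S^2\alpha$. Applying (3) again, $\Psi$ is a $21S^2\alpha$-cover. The final policy is suboptimal by at most $H(11S^2\alpha+\theta)$. Both quantities are at most $\epsilon$. ∎

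## 7 The masked hint construction

This section proves the formal version of Theorem 1.3. The construction and its regression algorithm use only $\mathsf{Hash}$, with no PSPACE oracle.

**Theorem 7.1.** *Let $\lambda$ be a sufficiently large power of two, and let $\epsilon_0\in(0,1/2)$ be the reciprocal of an integer. There are horizon-two, two-action block MDPs $M_k$, for $k\in\{0,1\}^\lambda$, whose size is a fixed polynomial in $\lambda$, such that:*

1. *For every oracle and key, $\epsilon_0$-accurate regression takes time $\mathrm{poly}(\lambda/\epsilon_0)$.*
2. *Consider any computationally unbounded algorithm that uses at most $Q$ episodes and queries, and outputs at most $Q$ policies making at most $Q$ queries each. Over a random oracle and key, it finds a $1/4$-cover with probability at most $\mathrm{poly}(Q)\,2^{-\Omega(\lambda)}$.*

### 7.1 A code for the nonnegative orthant

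**Lemma 7.2.** *For $d=\lambda^{24}$, there are orthogonal $d\times d$ matrices $R_k$, computable in polynomial time from a public table of polynomial size, with the following properties. The entries of $R_k$ are $\pm d^{-1/2}$, and those of $R_k\mathbf 1$ are $\pm1$. If $y\ge0$ is nonzero and $\|z-R_ky\|_2\le\|y\|_1/d$, then a list containing $k$ can be computed from $z$ in polynomial time.*

*Proof.* **Construction.** Put $q=\lambda^6$ and $m=q^3$, so that $d=qm$. Regard $k$ as a polynomial of degree less than $\lambda$ over $\mathbb F_q$. Fix an irreducible polynomial $E$ of degree $\lambda$. For $i\in\mathbb F_q$, the Parvaresh–Vardy symbol of $k$ is
$$\sigma_i=\big((k^{\lambda^j}\bmod E)(i)\big)_{0\le j<54}\in\mathbb F_q^{54}.$$

The table assigns a word $c(\sigma)\in\{\pm1\}^m$ to each symbol. We require every signed sum of $m$ words with distinct symbols to have squared norm at most $m^2q/4$. A random table works. Indeed, a sum $X$ of $m$ random signs has $\mathbb Ee^{X^2/4m}\le\sqrt2$, so the failure probability is at most
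$$(2q^{54})^m\,2^{m/2}e^{-mq/16}=o(1).$$

Let $U$ be the $d\times d$ tensor power of the $4\times4$ matrix $\frac12\mathbf 1\mathbf 1^\top-I$. It is symmetric and orthogonal, has entries $\pm d^{-1/2}$, and fixes $\mathbf 1$. Split the coordinates into $q$ consecutive blocks of length $m$. Set $R_k=\operatorname{diag}(c_k)U$, where block $i$ of $c_k$ is $c(\sigma_i)$.

**Inner decoding.** Let $\gamma=d^{-1/4}/2$. For each block $i$, and each sign vector $v$ that is $\mathbf 1$ or a column of $\sqrt d\,U$, list all symbols $\sigma$ with
$$|\langle z_i\circ v_i,c(\sigma)\rangle|>\gamma\sqrt m\,\|z_i\|_2.$$
Here $\circ$ is the entrywise product. If one list had $m$ symbols, some signed sum of their words would have squared norm above $\gamma^2m^3=m^2q/4$. Thus fewer than $q(d+1)m<q^9$ symbols are listed in total.

Let $J$ be the set of blocks $i$ for which $\sigma_i$ appears in one of that block's lists. We show that $|J|>\sqrt q/2$.

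Suppose not. Write $x=R_k^\top z$, so that $\|x-y\|_1\le\|y\|_1/10$. Let $\Pi=U\Pi_JU$, where $\Pi_J$ projects onto the blocks in $J$, and put $x'=(I-\Pi)x$. The tensor structure of $U$ gives $\|\Pi\mathbf 1\|_\infty\le|J|/\sqrt q\le1/2$. Since $y\ge0$,
$$\langle x',\mathbf 1\rangle=\langle x,\mathbf 1-\Pi\mathbf 1\rangle\ge\tfrac12\|y\|_1-\tfrac32\|x-y\|_1\ge0.35\|y\|_1.$$

On the other hand, $\sigma_i$ fails every test in each block $i\notin J$. Summing over these blocks and applying Cauchy–Schwarz gives
$$\|x'\|_\infty\le\gamma\|x'\|_2,\qquad\langle x',\mathbf 1\rangle\le\gamma\sqrt d\,\|x'\|_2.$$
Since $\|x'\|_2^2=\langle x,x'\rangle$, the first inequality yields $\|x'\|_2\le\gamma\|x\|_1$. The second then yields $\langle x',\mathbf 1\rangle\le\|x\|_1/4\le0.275\|y\|_1$, a contradiction.

**Outer decoding.** We follow [PV05, GUV09]. Find a nonzero polynomial $\Phi$ in $54$ variables, with individual degrees below $\lambda$, that vanishes on all listed symbols. One exists because there are $\lambda^{54}=q^9$ coefficients.

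Substituting the polynomials $k^{\lambda^j}\bmod E$ into $\Phi$ gives a polynomial of degree below $54\lambda^2\le\sqrt q/2$. It vanishes on $J$, so it is zero. Hence $k$ is a root, in $\mathbb F_q[Y]/(E)$, of the nonzero polynomial $\Phi(X,X^\lambda,\dots,X^{\lambda^{53}})$. Output all its roots. ∎

### 7.2 The MDP

Set $\delta=\epsilon_0/(16d)$, $\kappa=\delta^2/(1+\delta^2)$ and $p=\kappa/d$. Each layer has states $(j,b)\in\{0,\dots,d\}\times\{\pm1\}$. States with $j\ge1$ are *rare*. Initially each $j\ge1$ has probability $p$, and $b$ is an independent uniform sign. Action $a\in\{\pm1\}$ sends $(j,b)$ to $(j,ab)$.

State $(j,b)$ in layer $h$ has the *signal*
$$\big(R_k\,v_h(j),\ \ b\,w_h(j)\,\chi_k\big)\in[-1,1]^{d+\lambda},$$
where $\chi_k=((-1)^{k_i})_{i\le\lambda}$ and the remaining quantities are as follows.

| | $v_1(j)$ | $v_2(j)$ | $w_1(j)$ | $w_2(j)$ |
|---|---|---|---|---|
| $j=0$ | $-p\mathbf 1$ | $-\frac{p}{1-\kappa}\mathbf 1$ | $\delta$ | $\delta$ |
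| $j\ge1$ | $e_j-p\mathbf 1$ | $e_j$ | $1$ | $-1$ |

A *hint* consists of a uniform coordinate $i$ and a random sign whose mean is coordinate $i$ of the signal. An emission contains the layer, the public table, a hint, a uniform nonce $r\in\{0,1\}^\lambda$, and the state XORed with the pad $\mathsf{Hash}(k,r,\cdot)$. The key decodes every emission exactly, so this is a block MDP.

**Lemma 7.3.** *The joint law of the two hints does not depend on $k$, even when the action depends on the first hint.*

*Proof.* For a fixed action, this law is determined by the means and the cross moment of the two signals. Both means vanish. The two parts of the signals are uncorrelated with each other because $b$ is uniform. Finally,
$$\mathbb E\,w_1w_2=(1-\kappa)\delta^2-\kappa=0,\qquad R_k\,\mathbb E[v_1v_2^\top]R_k^\top=pR_kR_k^\top=pI.$$
So the probability of each pair of hints depends on neither $k$ nor the action. We may therefore substitute the action chosen for the first hint. ∎

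*Proof of Theorem 7.1.* **Regression.** Fix $\beta$ and $f$. We build a polynomial-size list of keys. For each key, we decode the samples and estimate the mean label at each state. We then use a validation set to choose among these predictors and the constant predictor. It suffices to show that the list contains $k$ whenever $\operatorname{Var}_\beta f>\epsilon_0/2$.

Let $y_j$ be the mass that $\beta$ gives to index $j\ge1$, and put $\rho=\|y\|_1$. The algorithm runs both procedures below.

Suppose $\rho\ge2\kappa d$. The mean of the first part of the signal is within $\kappa$ of $R_ky$ in Euclidean norm. Estimate it from the hints to error $\kappa$, and apply Lemma 7.2.

Suppose instead that $\rho<2\kappa d$. Write $f=f_0+f_1b+g$, where $f_0,f_1$ are constants, $|f_1|\le1/2$, and $g$ is supported on rare states with $|g|\le1$. Then
$$\operatorname{Var}f\le\tfrac12|\operatorname{Cov}(f,b)|+\rho.$$
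It follows that
$$|\operatorname{Cov}(f,bw_h)|\ge\delta(\epsilon_0-2\rho)-2\rho\ge\delta\epsilon_0-8\delta^2d=\delta\epsilon_0/2.$$
Estimate the covariance of the label with the hint at each of the last $\lambda$ coordinates. The signs of these covariances give $k$ or its complement. List both.

**Exploration.** After running the algorithm, test each output policy on $\lambda$ fresh initial emissions. Its *score* is the fraction of tests with $ab=1$. A $1/4$-cover contains a policy reaching the second-layer state $(0,1)$ with probability at least $3/4-\kappa\ge0.7$. That policy scores at least $5/8$, except with probability $2^{-\Omega(\lambda)}$.

Compare this experiment with an ideal one in which all pads are fresh uniform strings. The two agree unless a nonce repeats, or the algorithm or a policy makes a hash query with key $k$. In the ideal experiment, Lemma 7.3 shows that their entire view is independent of $k$. These events therefore have probability $\mathrm{poly}(Q,\lambda)2^{-\lambda}$.

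In an ideal test, only the hint carries information about $b$. Even given $k$ and $j$,
$$\mathbb E[ab]\le\mathbb E|w_1|\le\delta+\kappa\le0.1.$$
By Hoeffding's inequality, some policy scores at least $5/8$ with probability at most $Q\,2^{-\Omega(\lambda)}$. Combining the three bounds proves the theorem. ∎

**Remark 7.4** (A quadratic gap at all accuracies). Delete the rare states and the first $d$ signal coordinates, and take $\delta=2^{-\lceil\sqrt\lambda\rceil}$. The covariance procedure now solves regression at every error $\epsilon$ in time $\mathrm{poly}(\lambda/\epsilon)\,\delta^{-2}$. Each pair of hints has density $1\pm\delta^2$ relative to uniform, and hence KL divergence at most $\delta^4$ from it. By Pinsker's inequality, $o(\delta^{-4})$ episodes leave the ideal view within $o(1)$ of one that is independent of $k$. The proof above then shows that finding a $1/4$-cover takes time $\Omega(\delta^{-4})$.

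## References

- [AHK12] A. Anandkumar, D. Hsu, S. Kakade. A method of moments for mixture models and hidden Markov models. COLT 2012.
- [AK08] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.
- [BKLST25] G. Blanc, C. Koch, J. Lange, C. Strassle, L.-Y. Tan. Samplability makes learning easier. arXiv:2512.01276.
- [BKSN03] J. A. Bagnell, S. Kakade, J. Schneider, A. Ng. Policy search by dynamic programming. NIPS 2003.
- [BM98] A. Blum, T. Mitchell. Combining labeled and unlabeled data with co-training. COLT 1998.
- [BM09] B. Barak, M. Mahmoody. Merkle puzzles are optimal. CRYPTO 2009.
- [CGLQ20] K.-M. Chung, S. Guo, Q. Liu, L. Qian. Tight quantum time-space tradeoffs for function inversion. FOCS 2020.
- [GMR24] N. Golowich, A. Moitra, D. Rohatgi. Exploration is harder than prediction: cryptographically separating reinforcement learning from supervised learning. arXiv:2404.03774.
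- [GUV09] V. Guruswami, C. Umans, S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. JACM, 2009.
- [IK10] R. Impagliazzo, V. Kabanets. Constructive proofs of concentration bounds. RANDOM 2010.
- [IR89] R. Impagliazzo, S. Rudich. Limits on the provable consequences of one-way permutations. STOC 1989.
- [KS02] M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. Machine Learning, 2002.
- [MHKL20] D. Misra, M. Henaff, A. Krishnamurthy, J. Langford. Kinematic state abstraction and provably efficient rich-observation reinforcement learning. ICML 2020.
- [PV05] F. Parvaresh, A. Vardy. Correcting errors beyond the Guruswami–Sudan radius in polynomial time. FOCS 2005.
- [RF25] D. Rohatgi, D. J. Foster. Necessary and sufficient oracles: toward a computational taxonomy for reinforcement learning. arXiv:2502.08632.
- [Unr07] D. Unruh. Random oracles and auxiliary input. CRYPTO 2007.
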